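\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\rpm}{\mathrm{r.p.m.}}
\newcommand{\frm}{\mathrm{f.r.m.}^{+}}
\newcommand{\co}{\mathrm{co}\,}
\newcommand{\supp}{\mathrm{supp}\,}

\begin{document}
\title{Necessary conditions for adverse control problems with Lipschitz data: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of Palladino's pointwise minimum principle for hyperrelaxed and relaxed adverse control problems, with compact control sets and data Lipschitz in the state. The multipliers come from one separation argument in $\R^N$. Warga's conditions for smooth problems, on which the earlier argument rests, are not used. A correction is unavoidable: an example shows that the dual variables attached to the adverse control cannot always be pointwise limits of their mollified counterparts. We prove the theorem with convergence of their graphs instead, along regularized problems localized at the given minimizer. The nontriviality, support and minimum conditions are all retained; in the relaxed case the minimum is taken over probability measures.
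\end{abstract}

\section{Introduction}

We study a control system shared by two players,
\[
\dot y(t)=f(t,y(t),u(t)),\qquad \dot{\tilde y}(t)=\tilde f(t,y(t),\tilde y(t),u(t),v(t)).
\]
The first player selects $u(.)$ so as to minimize a terminal cost. He must meet a terminal equality constraint, and also a terminal inequality constraint whatever control $v(.)$ the second player selects. Worst case optimization is the main example.

Warga \cite{Wbook} introduced the relaxed and the hyperrelaxed extensions of this problem and proved necessary conditions for smooth data. He later treated nonsmooth data by means of derivate containers \cite{W91}. Minimax problems in which the adversary picks a parameter in a compact space are studied by Vinter \cite{V} and, for control-affine systems, by Scagliotti \cite{S}. For Lipschitz data, Palladino \cite[Theorems 10.1 and 10.2]{P} stated conditions that keep the pointwise minimum principle of the smooth theory. Their dual variables are relaxed derivatives, that is, limits of the dual variables of mollified problems. His argument applies Warga's smooth theorems \cite[X.3.5, X.3.7]{Wbook} to each mollified problem and then passes to the limit in the maximized Hamiltonians. We know of no other proof.

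Our aim is to reach these conditions directly, under the same hypotheses. We minimize a maximum of smooth functions over a finite dimensional simplex, and a separating hyperplane gives finitely supported multipliers of total mass one. We then pass to the limit in two inequalities which are \emph{linear} in the dual variables. The maximized Hamiltonian is introduced only afterwards, so that no convergence analysis is needed for it. We use no maximum principle, no multiplier rule and no variational principle.

Theorem 10.1 of \cite{P} is false as printed (section \ref{sec:ex}), and our statements differ from those of \cite{P} in three respects.
\begin{enumerate}
\item In \cite{P} the dual variables attached to an adverse control $\pi$ are said to converge as functions of $\pi$. What is true is that their graphs converge, and the limit may carry several values over one $\pi$ (theorem \ref{thm:H}). When the limit is a graph, the printed conclusions follow. In every case, averaging gives conditions $ii)$--$v)$ of \cite[Theorem 10.1]{P} with a measure on the adverse controls and a single adjoint function for each of them, which is now a weak limit (corollary \ref{cor}).
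\item Our perturbed problems are localized at the given minimizer. Otherwise their solutions need not converge to it (comment 1).
\item In the relaxed case the Hamiltonian is minimized over probability measures on the control set. The version with Dirac measures is false (comment 2).
\end{enumerate}

The ingredients are classical. Mollification of the data is due to Warga \cite{W75}, and we keep the setting and the family of variations of \cite{Wbook,P}. The maximum of a shifted cost and of the constraints is Clarke's device \cite{C}. Localizing penalties appear in McShane \cite{M}, and the descent argument for a maximum of smooth functions is that of Danskin \cite{D}. For reductions to finite dimensional problems and their history see \cite{DO}. Limits of finitely supported multipliers are used in \cite{V,S}, and placing the limit measure on controls and dual variables jointly is the usual idea of Young measures.

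Sections 2--4 fix the notation and the problem, and section 5 contains the estimates on the mollified data. The multipliers are constructed in section 6 and the theorems are proved in section 7. The counterexample, which the proofs do not use, is in section 8.

\section{Preliminaries and Notations}

For a compact metric space $K$, we write $\frm(K)$ for the finite positive Radon measures on $K$ and $\rpm(K)$ for the probability measures, both with the weak-$*$ topology. The image of a measure $\mu$ under a map $e$ is $e_\#\mu$. Gradients are row vectors, $\partial_x$ is the derivative in the state, $\mathbb B$ is the closed unit ball, and $M_r$ is the space of $r\times r$ matrices with the operator norm.

Besides the Gronwall lemma and the Ascoli--Arzel\`a theorem, we use three standard facts (see \cite[Chapters I and IV]{Wbook} and \cite[Chapters II and III]{CV}). Let $E$ and $K$ be compact metric spaces, let $\zeta\in\frm(E)$, and let $x\mapsto K(x)\subset K$ be a Borel measurable multifunction on $E$ with nonempty compact values.
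\begin{itemize}
\item[$F1)$] The $\zeta$-classes of Borel maps $\mu:E\to\rpm(K)$ with $\mu(x)(K(x))=1$ form a convex, compact, metrizable set in the weak-$*$ topology of $L^1(\zeta,C(K))^*$.
\item[$F2)$] There is a sequence of Borel selections of $K(.)$ whose values are dense in $K(x)$ for each $x$.
\item[$F3)$] Every bounded sequence in $\frm(K)$ has a convergent subsequence. Every sequence of nonempty subsets of $K$ has a subsequence converging to a compact set in the Hausdorff distance.
\end{itemize}

\section{Assumptions}

Let $T=[t_0,t_1]$. Let $U,V$ be compact metric spaces, and let $U(t)\subset U$, $V(t)\subset V$ be Borel measurable multifunctions with nonempty compact values. The state $\hat y=(y,\tilde y)$ lies in an open set $\hat\Omega=\Omega\times\tilde\Omega\subset\R^n\times\R^m$. We write $\hat f=(f,\tilde f)$, where $f$ depends only on $(t,y,u)$. The following hypotheses, which are those of \cite{P}, hold throughout.
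\begin{itemize}
\item[$H1)$] $\hat f:T\times\hat\Omega\times U\times V\to\R^{n+m}$ is measurable in $t$ and, for a.e.\ $t$, continuous in $(\hat y,u,v)$.
\item[$H2)$] For some $\psi,\chi\in L^1(T)$, for a.e.\ $t$ and all $u,v$, the map $\hat f(t,.,u,v)$ is Lipschitz with constant $\psi(t)$ and bounded by $\chi(t)$.
\item[$H3)$] $h_0,h_1:\Omega\to\R$ and $\hat h:\hat\Omega\to\R$ are Lipschitz, with a common constant $L$.
\end{itemize}
After setting $\hat f=0$ on a null set of times, we may suppose that $\hat f$ is Borel and that $H1)$, $H2)$ hold for every $t$.

\section{Relaxed and Hyperrelaxed Problems}\label{sec:prob}

Let $\cS$, $\cS_P$ and $\cQ$ be the compact sets given by $F1)$ for Lebesgue measure on $T$ and the multifunctions $U(t)$, $V(t)$ and $U(t)\times V(t)$. A hyperrelaxed control is a Borel map $\pi:T\times U\to\rpm(V)$ with $\pi(t,u)(V(t))=1$. Together with $\sigma\in\cS$, it defines
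\[
\sigma\otimes\pi\in\cQ,\qquad(\sigma\otimes\pi)(t)(du,dv)=\sigma(t)(du)\,\pi(t,u)(dv).
\]
When $\pi=\sigma_P\in\cS_P$ does not depend on $u$, we write $\sigma\times\sigma_P$. For a difference of two elements of $\cS$ or of $\cQ$, the norm $\|.\|$ is the essential supremum in $t$ of the total variation. Thus $\|(\sigma-\sigma')\otimes\pi\|\le\|\sigma-\sigma'\|$. A measure, possibly signed, written in the place of the control variables of $f$ or $\hat f$ stands for integration against it.

For $\sigma\in\cS$ and $\alpha\in\cQ$, let $y(\sigma)$ and $\hat y(\alpha)$ solve
\[
\dot y=f(t,y,\sigma(t)),\quad y(t_0)=b,\qquad\quad
\dot{\hat y}=\hat f(t,\hat y,\alpha(t)),\quad \hat y(t_0)=(b,\tilde b).
\]
As in \cite{P}, it is understood that these solutions exist on all of $T$. Put
\[
g_i(\sigma):=h_i(y(\sigma)(t_1))\quad(i=0,1),\qquad \hat g(\alpha):=\hat h(\hat y(\alpha)(t_1)).
\]
Given a compact convex set $\hat B$ of initial states, the hyperrelaxed problem is
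\[
(HP)\ \left\{\begin{array}{l}
\text{Minimize } g_0(\sigma)\text{ over }\sigma\in\cS,\ (b,\tilde b)\in\hat B,\text{ subject to}\\
g_1(\sigma)=0,\qquad\hat g(\sigma\otimes\pi)\le0\ \text{ for every hyperrelaxed }\pi.
\end{array}\right.
\]
The relaxed problem $(RP)$ is obtained by restricting $\pi$ to $\cS_P$. From now on $(\bar\sigma,\bar b,\bar b_P)$ is a minimizer, and every trajectory starts from $(\bar b,\bar b_P)$.

The map $\alpha\mapsto\hat y(\alpha)$ is continuous from $\cQ$ to $C(T,\R^{n+m})$. Indeed, if $\alpha_r\to\alpha$, the functions
\[
\rho_r(t)=\int_{t_0}^t\hat f(s,\hat y(\alpha)(s),(\alpha_r-\alpha)(s))\,ds
\]
are equicontinuous and tend to zero pointwise, hence uniformly. By the Gronwall lemma, $\|\hat y(\alpha_r)-\hat y(\alpha)\|_\infty\le M\|\rho_r\|_\infty$, where $M:=\exp\|\psi\|_{L^1}$. In particular, all trajectories stay in one compact subset of $\hat\Omega$. We multiply the data by smooth cutoffs equal to one near this set (cutoffs in $y$ alone for $f,h_0,h_1$) and enlarge $\psi$ and $L$. So we may suppose that $\hat\Omega=\R^{n+m}$.

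\subsection*{The sets $\cS'$ and $\cP$}

By $F2)$, fix selections $u_r(.)$ of $U(.)$ and $v_r(.)$ of $V(.)$, $r\in\mathbb N$, with dense values. Let $\sigma_0=\bar\sigma$. Let $\sigma_1,\sigma_2,\dots$ list the controls which equal some $\delta_{u_r(t)}$ on a subinterval of $T$ with rational endpoints and equal $\bar\sigma(t)$ elsewhere. Set
\[
\cS':=\{\sigma_0,\sigma_1,\dots\},\qquad \zeta(dt,du):=dt\sum_{\nu\ge0}2^{-\nu-1}\sigma_\nu(t)(du).
\]
Let $\cP$ be the set of $\zeta$-classes of hyperrelaxed controls. It is convex, compact and metrizable by $F1)$. Two controls are in the same class exactly when they give the same $\sigma\otimes\pi$ for all $\sigma\in\co\cS'$, so this is the space $\cP$ of \cite{P}. For $\sigma\in\co\cS'$, the measure $dt\,\sigma(t)(du)$ has a bounded density with respect to $\zeta$. Hence
\begin{equation}\label{eq:cont}
\pi\mapsto\sigma\otimes\pi\ \text{ is continuous from $\cP$ to $\cQ$, for each }\sigma\in\co\cS'.
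\end{equation}

\section{Mollified Data}

Let $\varrho$ be the standard radial $C^\infty$ mollifier supported in $\mathbb B$. Let $\hat f^j=(f^j,\tilde f^j)$, $h_i^j$ and $\hat h^j$ be the convolutions of the data, in the state variable, with $\varrho$ rescaled to $j^{-1}\mathbb B$. They satisfy $H1)$--$H3)$ with the same $\psi,\chi,L$. Moreover
\[
|\hat f^j-\hat f|\le\psi(t)/j,\qquad|\partial_x^2\hat f^j|\le C_j\psi(t),
\]
and likewise for $h_i^j$, $\hat h^j$, with $L$ in place of $\psi(t)$. Here and below, $C$ and $C_j$ denote constants independent of the controls, and $C$ is also independent of $j$. The mollified data define $y^j,\hat y^j,g_i^j,\hat g^j$, which are continuous in the controls by the argument of section \ref{sec:prob}. The Gronwall lemma gives
\begin{equation}\label{eq:gron}
\begin{gathered}
\|\hat y^j(\alpha)-\hat y(\alpha)\|_\infty\le C/j,\\
\|\hat y(\alpha')-\hat y(\alpha)\|_\infty+\|\hat y^j(\alpha')-\hat y^j(\alpha)\|_\infty\le C\|\alpha'-\alpha\|.
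\end{gathered}
\end{equation}
In particular, $g_i^j\to g_i$ and $\hat g^j\to\hat g$ uniformly.

Given a control $\sigma^j\in\co\cS'$, to be chosen in the next section, the dual variables are defined as in \cite{P}:
\[
\cH_i^j:=\partial_xh_i^j(y^j(\sigma^j)(t_1)),\qquad
\hat\cH^j(\pi):=\partial_x\hat h^j(\hat y^j(\sigma^j\otimes\pi)(t_1)),
\]
\begin{align}
Z^j(t)&=I_n+\int_t^{t_1}Z^j(s)\,\partial_xf^j(s,y^j(\sigma^j)(s),\sigma^j(s))\,ds,\notag\\
\hat Z^j(\pi)(t)&=I_{n+m}+\int_t^{t_1}\hat Z^j(\pi)(s)\,\partial_x\hat f^j(s,\hat y^j(\sigma^j\otimes\pi)(s),(\sigma^j\otimes\pi)(s))\,ds.\label{eq:Z}
\end{align}
We also introduce the following functionals, which are linear in $\sigma$ and in $\alpha$:
\begin{align*}
F_i^j(\sigma)&:=\int_T\cH_i^jZ^j(t)\,f^j(t,y^j(\sigma^j)(t),\sigma(t))\,dt,\\
G^j(\pi,\alpha)&:=\int_T\hat\cH^j(\pi)\hat Z^j(\pi)(t)\,\hat f^j(t,\hat y^j(\sigma^j\otimes\pi)(t),\alpha(t))\,dt.
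\end{align*}

\begin{lem}\label{lem:var}
Let $\pi\in\cP$ and $\alpha=\sigma^j\otimes\pi$. For all $\alpha'\in\cQ$ and $\sigma\in\cS$,
\begin{align*}
|\hat g^j(\alpha')-\hat g^j(\alpha)-G^j(\pi,\alpha'-\alpha)|&\le C_j\|\alpha'-\alpha\|^2,\\
|g_i^j(\sigma)-g_i^j(\sigma^j)-F_i^j(\sigma-\sigma^j)|&\le C_j\|\sigma-\sigma^j\|^2.
\end{align*}
\end{lem}

\begin{proof}
Put $x=\hat y^j(\alpha)$, $w=\hat y^j(\alpha')-x$ and $\delta=\|\alpha'-\alpha\|$, so that $|w|\le C\delta$. By Taylor's formula,
\[
\dot w=\partial_x\hat f^j(t,x,\alpha)\,w+\hat f^j(t,x,\alpha'-\alpha)+\rho,\qquad|\rho|\le C_j\psi|w|^2+\psi|w|\delta .
\]
By \eqref{eq:Z}, the derivative of $\hat Z^j(\pi)w$ is $\hat Z^j(\pi)[\hat f^j(t,x,\alpha'-\alpha)+\rho]$. Since $w(t_0)=0$ and $|\hat Z^j(\pi)|\le M$,
\[
\Big|w(t_1)-\int_T\hat Z^j(\pi)\,\hat f^j(t,x,\alpha'-\alpha)\,dt\Big|\le C_j\delta^2 .
\]
Expanding $\hat h^j$ at $x(t_1)$ gives the first estimate. The same computation with $f^j$ and $h_i^j$ gives the second.
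\end{proof}

\section{Perturbed Problems}

For $N\ge1$ and $\theta\in\R^N$, let $|\theta|_1=\sum_\nu|\theta_\nu|$ and
\[
\Delta_N:=\{\theta\in\R_+^N:|\theta|_1\le1\},\qquad
\sigma[\theta]:=\bar\sigma+\sum_{\nu=1}^N\theta_\nu(\sigma_\nu-\bar\sigma).
\]
On $\Delta_N$ we have $\sigma[\theta]\in\co\cS'$ and $\|\sigma[\theta]-\sigma[\theta']\|\le2|\theta-\theta'|_1$. Our perturbed problem, with small shifts $\beta$ and $\gamma$ in the constraints, is
\[
(HP_N^j)\ \left\{\begin{array}{l}
\text{Minimize } g_0^j(\sigma[\theta])+|\theta|_1/N\text{ over }\theta\in\Delta_N,\text{ subject to}\\
g_1^j(\sigma[\theta])=\beta,\qquad\hat g^j(\sigma[\theta]\otimes\pi)\le\gamma\ \text{ for every }\pi\in\cP.
\end{array}\right.
\]
The next lemma produces a solution and its multipliers at the same time.

\begin{lem}\label{lem:mult}
Let $(\bar\sigma,\bar b,\bar b_P)$ solve $(HP)$ and let $N\ge1$. For every sufficiently large $j$ there are shifts $|\beta|\le\gamma\le2/N$, a solution $\theta^*$ of $(HP_N^j)$ with $|\theta^*|_1<1/N$, numbers $l_0^j\ge0$, $l_1^j\in\R$ and a finitely supported $\omega^j\in\frm(\cP)$ such that, with $\sigma^j:=\sigma[\theta^*]$:
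\begin{itemize}
\item[$(a)$] $l_0^j+|l_1^j|+\omega^j(\cP)=1$;
\item[$(b)$] for $\nu=1,\dots,N$,
\[
(l_0^jF_0^j+l_1^jF_1^j)(\sigma_\nu-\bar\sigma)+\int G^j(\pi,(\sigma_\nu-\bar\sigma)\otimes\pi)\,\omega^j(d\pi)\ge-\frac1N;
\]
\item[$(c)$] every atom $\pi^*$ of $\omega^j$ satisfies $\hat g^j(\sigma^j\otimes\pi^*)>0$ and
\[
G^j(\pi^*,\sigma^j\otimes\pi)\le G^j(\pi^*,\sigma^j\otimes\pi^*)\qquad\forall\,\pi\in\cP.
\]
\end{itemize}
\end{lem}

\begin{proof}
\textbf{Step 1: minimization.} Subtracting a constant from $h_0$, suppose that $g_0(\bar\sigma)=0$. Let $I$ be the compact space consisting of $\cP$ and three isolated points $0,+,-$. For $\varepsilon\ge0$ define, on $\Delta_N$,
\[
\phi_0(\theta)=g_0(\sigma[\theta])+\frac{|\theta|_1}N+\varepsilon,\qquad
\phi_\pm(\theta)=\pm g_1(\sigma[\theta]),\qquad
\phi_\pi(\theta)=\hat g(\sigma[\theta]\otimes\pi),
\]
and $\Phi=\max_{\iota\in I}\phi_\iota$. Define $\phi^j_\iota$ and $\Phi^j$ in the same way from the mollified data. By \eqref{eq:cont} and \eqref{eq:gron}, $\phi_\iota(\theta)$ and $\phi_\iota^j(\theta)$ are continuous in $\iota$, and Lipschitz in $\theta$ uniformly in $\iota$.

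We have $\Phi(\theta)>0$ unless $\theta=0$ and $\varepsilon=0$, for otherwise $\sigma[\theta]$ would be admissible with negative cost. Taking $\varepsilon=0$, we see that $\Phi$ has a positive minimum on the compact set $D=\{\theta\in\Delta_N:|\theta|_1\ge1/N\}$. Since $\Phi$ is nondecreasing in $\varepsilon$, we can fix $\varepsilon\in(0,1/N]$ such that $\Phi\ge3\varepsilon$ on $D$. Then $0<\min\Phi\le\Phi(0)=\varepsilon$. For large $j$ we have $|\Phi^j-\Phi|<\min\Phi$, and so
\[
\Phi^j>0\ \text{ on }\Delta_N,\qquad\Phi^j(0)<2\varepsilon,\qquad\Phi^j>2\varepsilon\ \text{ on }D.
\]
Among the minimizers of $\Phi^j$, let $\theta^*$ be one with least $\phi_0^j$. Put $\gamma=\Phi^j(\theta^*)$ and $\beta=\phi^j_+(\theta^*)$. Then $|\theta^*|_1<1/N$, $0<\gamma<2/N$ and $|\beta|\le\gamma$. The point $\theta^*$ solves $(HP^j_N)$, because an admissible point of lower cost would be a minimizer of $\Phi^j$ with smaller $\phi_0^j$.

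\textbf{Step 2: separation.} Let $d\in\R^N_+$. For small $\tau>0$ we have $\theta^*+\tau d\in\Delta_N$, and lemma \ref{lem:var} gives
\begin{equation}\label{eq:exp}
\phi^j_\iota(\theta^*+\tau d)=\phi^j_\iota(\theta^*)+\tau\,p_\iota\cdot d+O(\tau^2)\quad\text{uniformly in }\iota\in I,
\end{equation}
where the $\nu$-th components of $p_0$, $p_\pm$ and $p_\pi$ are
\[
F_0^j(\sigma_\nu-\bar\sigma)+\frac1N,\qquad\pm F_1^j(\sigma_\nu-\bar\sigma),\qquad G^j(\pi,(\sigma_\nu-\bar\sigma)\otimes\pi).
\]
The map $\iota\mapsto p_\iota$ is continuous, being a uniform limit of continuous difference quotients. The set $I^*=\{\iota:\phi^j_\iota(\theta^*)=\gamma\}$ is nonempty and compact, hence so is $\Gamma=\co\{p_\iota:\iota\in I^*\}\subset\R^N$.

Suppose that $\Gamma$ does not meet $\R^N_+$. Strict separation gives $d\in\R^N_+$ and $\kappa>0$ such that the open set $W=\{\iota:p_\iota\cdot d<-\kappa\}$ contains $I^*$. On $W$, the right side of \eqref{eq:exp} is at most $\gamma-\kappa\tau+O(\tau^2)$. On the compact set $I\setminus W$, it is at most $\gamma'+O(\tau)$ for some $\gamma'<\gamma$. Thus $\Phi^j(\theta^*+\tau d)<\gamma$ for small $\tau$, a contradiction.

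Therefore some finite convex combination $\sum_{\iota\in I^*}\lambda_\iota p_\iota$ lies in $\R^N_+$. Set the remaining $\lambda_\iota$ equal to zero and put
\[
l_0^j=\lambda_0,\qquad l_1^j=\lambda_+-\lambda_-,\qquad\omega^j=\sum_{\pi}\lambda_\pi\delta_\pi .
\]
This gives $(b)$. Since $\gamma>0$, the indices $+$ and $-$ are not both in $I^*$. Hence $|l_1^j|=\lambda_++\lambda_-$, which gives $(a)$. Finally, an atom $\pi^*$ lies in $I^*$, so it maximizes $\hat g^j(\sigma^j\otimes\,.\,)$ over $\cP$, with value $\gamma>0$. Compare $\pi^*$ with $\pi^*+\tau(\pi-\pi^*)$ by lemma \ref{lem:var}, divide by $\tau$ and let $\tau\downarrow0$. This gives $(c)$.
\end{proof}

\section{Main Theorems}

Choose $j_1<j_2<\cdots$ such that lemma \ref{lem:mult} applies to each pair $(N,j_N)$. For $j$ in $J_0=\{j_1,j_2,\dots\}$ this defines $\sigma^j,l_0^j,l_1^j,\omega^j$ and the dual variables of section 5, and $\|\sigma^j-\bar\sigma\|\to0$.

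Let $\mathcal Z$ be the set of maps $X:T\to M_{n+m}$ with $|X|\le M$ and $|X(t)-X(s)|\le M\int_s^t\psi$ for $s\le t$. It is compact in the uniform norm, and it contains every $\hat Z^j(\pi)$. We record each adverse control together with its dual variables:
\[
e^j(\pi):=\big(\pi,\hat\cH^j(\pi),\hat Z^j(\pi)\big)\in\cK:=\cP\times L\mathbb B\times\mathcal Z .
\]
Thus $e^j(\cP)$ is the graph of $(\hat\cH^j,\hat Z^j)$. The three coordinates of a point $a$ of the compact metric space $\cK$ are written $\pi_a$, $\hat\cH(a)$ and $\hat Z(a)$.

\begin{thm}\label{thm:H}
Assume $H1)$--$H3)$ and let $(\bar\sigma,\bar b,\bar b_P)$ solve $(HP)$. Then there are an infinite set $J\subset J_0$, numbers $l_0\ge0$, $l_1\in\R$, vectors $\cH_0,\cH_1\in\R^n$, a continuous $Z:T\to M_n$, a compact set $\cA\subset\cK$ which projects onto $\cP$, and $\omega\in\frm(\cA)$, with the following properties.
\begin{itemize}
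\item[$i)$] Along $J$, we have $(l_0^j,l_1^j,\cH_0^j,\cH_1^j)\to(l_0,l_1,\cH_0,\cH_1)$, $Z^j\to Z$ uniformly, $e^j_\#\omega^j\to\omega$ weakly-$*$, and $e^j(\cP)\to\cA$ in the Hausdorff distance. In particular, there are controls $\pi_a^j\in\cP$ such that, uniformly in $t\in T$ and $a\in\cA$,
\[
\pi_a=\lim_{j\in J}\pi^j_a,\qquad\hat\cH(a)=\lim_{j\in J}\hat\cH^j(\pi_a^j),\qquad\hat Z(a)(t)=\lim_{j\in J}\hat Z^j(\pi_a^j)(t).
\]
\item[$ii)$] $l_0+|l_1|+\omega(\cA)=1$.
\end{itemize}
Define
\[
k(t):=(l_0\cH_0+l_1\cH_1)Z(t),\qquad\hat k(a)(t):=\hat\cH(a)\hat Z(a)(t),
\]
\[
\fh(a,t,u):=\max_{v\in V(t)}\hat k(a)(t)\,\hat f(t,\hat y(\bar\sigma\otimes\pi_a)(t),u,v),
\]
\[
H(t,u):=k(t)f(t,y(\bar\sigma)(t),u)+\int\fh(a,t,u)\,\omega(da).
\]
Then:
\begin{itemize}
\item[$iii)$] $\displaystyle\int_Tdt\int H(t,u)\,(\sigma-\bar\sigma)(t)(du)\ge0$ for every $\sigma\in\cS'$;
\item[$iv)$] $\displaystyle\hat h(\hat y(\bar\sigma\otimes\pi_a)(t_1))=\max_{\pi\in\cP}\hat h(\hat y(\bar\sigma\otimes\pi)(t_1))=0$ for every $a\in\supp\omega$;
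\item[$v)$] $\displaystyle\int H(t,u)\,\bar\sigma(t)(du)=\min_{u\in U(t)}H(t,u)$ for a.e.\ $t\in T$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Step 1: compactness.} The numbers $l_i^j$ and the vectors $\cH_i^j$ are bounded, and the $Z^j$ are bounded and equicontinuous. By $F3)$, applied to $\cK$, all the limits in $i)$ exist along one subsequence $J$. Every cluster point of $e^j(\pi)$ lies in $\cA$, so $\cA$ projects onto $\cP$.

Let $a\in\supp\omega$. By weak-$*$ convergence, each open ball centered at $a$ has positive $e^j_\#\omega^j$-measure for all large $j\in J$. Hence
\begin{equation}\label{eq:atoms}
a=\lim_{j\in J}e^j(\pi^j)\quad\text{for some atoms $\pi^j$ of $\omega^j$.}
\end{equation}
Thus $\omega$ is carried by $\cA$, and $ii)$ follows from lemma \ref{lem:mult}$(a)$.

\textbf{Step 2: two linear inequalities.} For $\sigma\in\cS$, $a\in\cK$ and $\alpha\in\cQ$, put
\begin{align*}
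F(\sigma)&:=\int_Tk(t)f(t,y(\bar\sigma)(t),\sigma(t))\,dt,\\
G(a,\alpha)&:=\int_T\hat k(a)(t)\hat f(t,\hat y(\bar\sigma\otimes\pi_a)(t),\alpha(t))\,dt.
\end{align*}
The function $G$ is continuous in $\alpha$, and it is continuous in $a$ uniformly in $\alpha$ by $H2)$. So it is jointly continuous. By \eqref{eq:gron}, we have $l_0^jF_0^j+l_1^jF_1^j\to F$ pointwise, and
\begin{equation}\label{eq:GG}
\sup_{\pi,\alpha}|G^j(\pi,\alpha)-G(e^j(\pi),\alpha)|\le C\big(j^{-1}+\|\sigma^j-\bar\sigma\|\big)\to0 .
\end{equation}
For $\sigma\in\cS'$, the function $a\mapsto G(a,\sigma\otimes\pi_a)$ is continuous by \eqref{eq:cont}. Since $e^j_\#\omega^j\to\omega$, lemma \ref{lem:mult}$(b)$ gives in the limit
\begin{equation}\label{eq:one}
F(\sigma-\bar\sigma)+\int\big[G(a,\sigma\otimes\pi_a)-G(a,\bar\sigma\otimes\pi_a)\big]\,\omega(da)\ge0\qquad\forall\,\sigma\in\cS'.
\end{equation}
Next, take $a\in\supp\omega$ and $\pi^j$ as in \eqref{eq:atoms}. In $\cQ$ we have $\sigma^j\otimes\pi^j\to\bar\sigma\otimes\pi_a$, by \eqref{eq:cont} and $\|\sigma^j-\bar\sigma\|\to0$. Likewise $\sigma^j\otimes\pi\to\bar\sigma\otimes\pi$ for each $\pi$. Lemma \ref{lem:mult}$(c)$ and \eqref{eq:GG} therefore give
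\begin{equation}\label{eq:two}
G(a,\bar\sigma\otimes\pi)\le G(a,\bar\sigma\otimes\pi_a)\qquad\forall\,\pi\in\cP,\quad\forall\,a\in\supp\omega .
\end{equation}
Lemma \ref{lem:mult}$(c)$ also gives $\hat g(\bar\sigma\otimes\pi_a)\ge0$. As $\bar\sigma$ is admissible, this proves $iv)$.

\textbf{Step 3: the integral condition.} The maximum defining $\fh$ equals the supremum over the values $v_r(t)$. So $\fh$ is Borel in $t$. It is also continuous in $(a,u)$ and bounded by $LM\chi(t)$. For $\sigma\in\cS'$ we have
\begin{equation}\label{eq:sup}
\sup_{\pi\in\cP}G(a,\sigma\otimes\pi)=\int_Tdt\int\fh(a,t,u)\,\sigma(t)(du).
\end{equation}
The inequality $\le$ is clear. For the converse, given $\eta>0$, take $\pi(t,u)=\delta_{v_r(t)}$, where $r=r(t,u)$ is the first index for which $v_r(t)$ attains the maximum within $\eta$. This control is Borel, and it loses at most $\eta(t_1-t_0)$.

In \eqref{eq:one}, the term $G(a,\sigma\otimes\pi_a)$ is at most the right side of \eqref{eq:sup}. By \eqref{eq:two}, the term $G(a,\bar\sigma\otimes\pi_a)$ \emph{equals} the right side of \eqref{eq:sup} written for $\bar\sigma$. Fubini's theorem now gives $iii)$.

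\textbf{Step 4: the pointwise condition.} By $iii)$, for each $r$ the integrable function
\[
t\mapsto H(t,u_r(t))-\int H(t,u)\,\bar\sigma(t)(du)
\]
has a nonnegative integral over every interval with rational endpoints. Outside one null set, all these functions are therefore nonnegative. Since $H(t,.)$ is continuous, the points $u_r(t)$ are dense in $U(t)$ and $\bar\sigma(t)(U(t))=1$, condition $v)$ follows.
\end{proof}

We now pass from $\cA$ to $\cP$, where the multiplier of \cite{P} is placed.

\begin{cor}\label{cor}
In the setting of theorem \ref{thm:H}, let $\bar\omega\in\frm(\cP)$ be the image of $\omega$ under $a\mapsto\pi_a$.
\begin{itemize}
\item[$(a)$] There is a bounded Borel map $\bar k:\cP\to C(T,\R^{n+m})$ such that $ii)$--$v)$ hold with $\cP,\bar\omega,\bar k$ in place of $\cA,\omega,\hat k$. Along $J$, for every $t$ and in the weak-$*$ sense,
\[
\omega^j\to\bar\omega,\qquad\hat\cH^j(\pi)\hat Z^j(\pi)(t)\,\omega^j(d\pi)\to\bar k(\pi)(t)\,\bar\omega(d\pi).
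\]
\item[$(b)$] Suppose that $\cA$ is a graph over $\cP$, and identify it with $\cP$. Then $\hat\cH^j(\pi)\to\hat\cH(\pi)$ and $\hat Z^j(\pi)(t)\to\hat Z(\pi)(t)$ along $J$, uniformly in $\pi$ and $t$. This case occurs, for instance, when $\hat h$ is $C^1$ and $\partial_x\hat f(t,.,.,.)$ exists and is continuous for a.e.\ $t$.
\end{itemize}
\end{cor}

\begin{proof}
$(a)$ Disintegrate $\omega=\int\omega_\pi\,\bar\omega(d\pi)$, where for $\bar\omega$-a.a.\ $\pi$ the probability $\omega_\pi$ is carried by $\{a\in\supp\omega:\pi_a=\pi\}$. Put $\bar k(\pi)=\int\hat k(a)\,\omega_\pi(da)$. To obtain the limits, test $e^j_\#\omega^j\to\omega$ on the functions $\varphi(\pi_a)$ and $\varphi(\pi_a)\hat k(a)(t)$, with $\varphi\in C(\cP)$. Conditions $ii)$ and $iv)$ pass directly to $\bar\omega$. For fixed $\pi_a$, the quantity $G(a,\alpha)$ is linear in $\hat k(a)$. So \eqref{eq:one} holds for $\bar k,\bar\omega$, and \eqref{eq:two} holds for $\bar k$ at $\bar\omega$-a.a.\ points. Steps 3 and 4 need only measurability in $a$, and they give $iii)$ and $v)$.

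$(b)$ A compact graph has the form $e(\cP)$, with $e:\cP\to\cK$ uniformly continuous. By Hausdorff convergence, $e^j(\pi)$ is within $o(1)$ of some $e(\pi')$, uniformly in $\pi$. Then $\pi'$ is within $o(1)$ of $\pi$, and so $e^j\to e$ uniformly.

Under the stated smoothness, let $e^j(\pi^j)\to a\in\cA$. Then $\alpha^j=\sigma^j\otimes\pi^j$ tends to $\alpha=\bar\sigma\otimes\pi_a$, and $\hat\cH(a)=\partial_x\hat h(\hat y(\alpha)(t_1))$. By dominated convergence,
\[
\partial_x\hat f^j(t,\hat y^j(\alpha^j)(t),.,.)\to\partial_x\hat f(t,\hat y(\alpha)(t),.,.)\quad\text{in }L^1(T,C(U\times V)).
\]
Passing to the limit in \eqref{eq:Z}, we find that $\hat Z(a)$ is the unique solution of the classical adjoint equation along $\alpha$. Thus $\pi_a$ determines $a$.
\end{proof}

For the relaxed problem, replace $\cP$ by $\cS_P$ and $\otimes$ by $\times$ in all the definitions. Also enlarge the denumerable set $\cS'$, by allowing on each interval any finite convex combination of the measures $\delta_{u_r(t)}$ with constant rational weights.

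\begin{thm}\label{thm:R}
Assume $H1)$--$H3)$ and let $(\bar\sigma,\bar b,\bar b_P)$ solve $(RP)$. With the replacements above, there are objects as in theorem \ref{thm:H} which satisfy $i)$, $ii)$ and $iv)$ and have the following property. For $s\in\rpm(U)$, define
\[
\fh(a,t,s):=\max_{v\in V(t)}\hat k(a)(t)\int\hat f(t,\hat y(\bar\sigma\times\pi_a)(t),u,v)\,s(du),
\]
\[
H(t,s):=k(t)f(t,y(\bar\sigma)(t),s)+\int\fh(a,t,s)\,\omega(da).
\]
Then
\begin{equation}\label{eq:rel}
H(t,\bar\sigma(t))=\min_{s\in\rpm(U(t))}H(t,s)\qquad\text{for a.e.\ }t\in T.
\end{equation}
Corollary \ref{cor} also holds, with \eqref{eq:rel} in place of $iii)$ and $v)$.
\end{thm}

\begin{proof}
Lemma \ref{lem:mult} and steps 1 and 2 use only that $\cP$ is a convex compact metrizable set of adverse controls satisfying \eqref{eq:cont}. These properties hold for $\cS_P$, since $\int\varphi(t,u,.)\,\sigma(t)(du)$ belongs to $L^1(T,C(V))$ whenever $\varphi\in L^1(T,C(U\times V))$. In step 3 the index $r$ now depends on $t$ alone, and the right side of \eqref{eq:sup} becomes $\int_T\fh(a,t,\sigma(t))\,dt$. Hence
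\[
\int_T[H(t,\sigma(t))-H(t,\bar\sigma(t))]\,dt\ge0\qquad\forall\,\sigma\in\cS'.
\]
The rational convex combinations of the $\delta_{u_r(t)}$ are dense in $\rpm(U(t))$, and $H(t,.)$ is continuous. So step 4 gives \eqref{eq:rel}. The proof of the corollary is unchanged.
\end{proof}

\noindent\textbf{Comments:}
\begin{enumerate}
\item The perturbed problems of \cite{P} have no penalty term, and their solutions may stay away from $\bar\sigma$. Take $T=[0,1]$, $\dot y=u\in\{-1,1\}$, $y(0)=0$, $u_1(t)\equiv1$ and vacuous constraints. Let $h_0(y)=y$ for $y\le0$ and $h_0(y)=-y^2$ for $y\ge0$. The control $\bar\sigma=\delta_{-1}$ is optimal. However, $h_0^j$ is concave and $h_0^j(1)<-1=h_0^j(-1)$, so $\delta_1$ is the only solution of each mollified problem.

\item The minimum condition of \cite[Theorem 10.2]{P} is written in the form $v)$, with $H(t,u)=H(t,\delta_u)$. This agrees with \eqref{eq:rel} when $H(t,.)$ is affine, for example when $\tilde f=\tilde f_1(t,\hat y,u)+\tilde f_2(t,\hat y,v)$. In general it must be read as \eqref{eq:rel}. Indeed, take $T=[0,1]$, $U=\{-1,1\}^3$, $V=\{-1,2\}$, zero initial states and, in coordinates,
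\[
\dot y=(u_1,u_2),\quad\dot{\tilde y}=u_3v,\quad h_0=y_1,\quad h_1=y_2,\quad\hat h=\tilde y-y_1 .
\]
The uniform measure $\bar\sigma$ is admissible for $(RP)$ with cost zero. It is optimal because the second player can always keep $\tilde y=0$. If $c$ is the mass of $\omega$, then
\[
H(t,\delta_u)=(l_0-c)u_1+l_1u_2+c\max\{-u_3,2u_3\}.
\]
The mean of this function over $U$ equals its minimum only when $c=l_0=l_1=0$.
\end{enumerate}

\section{An Example}\label{sec:ex}

Theorem 10.1 of \cite{P} asserts $iv)$ and $v)$ with multipliers $l_0$, $l_1$, $\omega\in\frm(\cP)$ not all zero, and with one vector $\hat\cH(\pi)$ for each $\pi$, which for $\omega$-a.a.\ $\pi$ is a limit of gradients of $\hat h^j$. We give a problem for which this is impossible, whatever the controls $\sigma^j$ and wherever these gradients are evaluated.

Let $n=4$, $m=1$ and $\hat\Omega=(-2,2)^5$. Write $y=(\xi,y_3,y_4)$ with $\xi\in\R^2$, $\tilde y=z$ and $w=(\xi,z)\in\R^3$. For a constant $\varepsilon>0$ to be fixed, set
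\[
E(w)=\big(\cos(\varepsilon\log|w|),\ \sin(\varepsilon\log|w|)\big),\qquad q(w)=\xi\cdot E(w)-z^2,\qquad q(0)=0,
\]
\[
h_0=y_3,\qquad h_1=y_4,\qquad\hat h=q(\xi,z)-y_3 .
\]
Since $|DE(w)|\le\varepsilon/|w|$, the function $q$ is Lipschitz on bounded sets, and $|\partial_\xi q-E|\le\varepsilon$ away from the origin.

\emph{The mollified gradients.} Let $\varrho_3$ be the marginal of $\varrho$ in the variables $w$. It is a bounded probability density supported in the unit ball. The number
\[
\Lambda:=\sup_{p\in\R^3}\int\varrho_3(\eta)\,\Big|\log\frac{|p-\eta|}{1+|p|}\Big|\,d\eta
\]
is finite: for $|p|\ge2$ the quotient lies in $[1/3,1]$, and for $|p|\le2$ we use the local integrability of the logarithm. With $p=jw$,
\[
\log|w-\eta/j|=\log\frac{1+|p|}j+\log\frac{|p-\eta|}{1+|p|}.
\]
The first term does not depend on $\eta$. So $\int\varrho_3(\eta)E(w-\eta/j)\,d\eta$ is within $\varepsilon\Lambda$ of a unit vector. Fixing $\varepsilon=1/(2\Lambda+2)$, we obtain
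\begin{equation}\label{eq:half}
|\partial_\xi\hat h^j|\ge1-\varepsilon\Lambda-\varepsilon=\tfrac12\qquad\text{for every $j$, wherever $\hat h^j$ is defined.}
\end{equation}

\emph{The problem and its solution.} Put $R=e^{2\pi/\varepsilon}$ and $\mu=1/(2R^2)$. On $T=[0,1]$, with zero initial states, consider
\[
\dot y=u\in U=\{-\mu,\mu\}^4,\qquad\dot z=v\in V=\{0,1\}.
\]
Hypotheses $H1)$--$H3)$ hold. Every terminal value $\xi=\xi(1)$ satisfies $|\xi|\le R^{-2}$, and the second player can reach every $z(1)\in[0,1]$. If $\xi\ne0$, the vector $E(\xi,z)$ makes a full turn as $z$ runs over $[0,R|\xi|]\subset[0,1]$. For some such $z$ it equals $\xi/|\xi|$, and then
\[
q(\xi,z)\ge|\xi|-R^2|\xi|^2\ge0 .
\]
If $\xi=0$, then $q(\xi,0)=0$. Thus every admissible control has cost $y_3(1)\ge0$. Let $\bar\sigma(t)$ be the uniform measure on $U$. It gives $y\equiv0$ and $\hat h=-z(1)^2$, so it solves $(HP)$.

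\emph{Failure of the printed conditions.} Since $\bar\sigma(t)$ charges every point of $U$, the only $\pi\in\cP$ which maximizes $-z(1)^2$ is $\bar\pi\equiv\delta_0$. Condition $iv)$ forces a measure on $\cP$ to be $c\,\delta_{\bar\pi}$, with $c\ge0$. The dynamics do not depend on the state, so all the matrices $Z^j$ and $\hat Z^j(\pi)$ are identities. If $c>0$, then \eqref{eq:half} gives $\hat\cH(\bar\pi)=(d,-1,0,d')$, with $d\in\R^2$ and $|d|\ge1/2$. In all cases,
\[
H(t,u)=c\,d\cdot(u_1,u_2)+(l_0-c)u_3+l_1u_4+c\max\{d',0\},
\]
where the terms containing $c$ are absent if $c=0$. By $v)$, this function is constant on $U$. Hence $c=0$, and then $l_0=l_1=0$, contrary to nontriviality.

For this problem, the multiplier of theorem \ref{thm:H} must therefore be spread over several limiting gradients above the single control $\bar\pi$.

\begin{thebibliography}{99}
\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.
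\bibitem{C} F. H. Clarke, A new approach to Lagrange multipliers, \emph{Math. Oper. Res.} 1 (1976), 165--174.
\bibitem{D} J. M. Danskin, The theory of max-min, with applications, \emph{SIAM J. Appl. Math.} 14 (1966), 641--664.
\bibitem{DO} A. V. Dmitruk and N. P. Osmolovskii, On the proof of Pontryagin's maximum principle by means of needle variations, arXiv:1412.2363.
\bibitem{M} E. J. McShane, The Lagrange multiplier rule, \emph{Amer. Math. Monthly} 80 (1973), 922--925.
\bibitem{P} M. Palladino, Necessary conditions for adverse control problems expressed by relaxed derivatives, arXiv:1912.11880. Statements and numbering refer to this version.
\bibitem{S} A. Scagliotti, Minimax problems for ensembles of control-affine systems, arXiv:2405.05782.
\bibitem{V} R. B. Vinter, Minimax optimal control, \emph{SIAM J. Control Optim.} 44 (2005), 939--968.
\bibitem{Wbook} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.
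\bibitem{W75} J. Warga, Necessary conditions without differentiability assumptions in optimal control, \emph{J. Differential Equations} 18 (1975), 41--62.
\bibitem{W91} J. Warga, Nonsmooth problems with conflicting controls, \emph{SIAM J. Control Optim.} 29 (1991), 678--701.
\end{thebibliography}

\end{document}
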